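# Finite Scenario Reductions beyond the Expected Value: A Criterion for Risk Measures and a Counterexample for I.I.D. Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal approach to two-stage distributionally robust optimization (DRO) relies on the fact that $m+1$ scenarios attain a worst-case expected value under $m$ moment constraints. We ask how far such a bound extends to other risk measures and to non-convex ambiguity sets. Our main result concerns the tail probability of a sum of $n$ independent, identically distributed (i.i.d.) variables on an interval with $k$ prescribed power moments. Hoeffding and Shrikhande proved in 1955 that $2k+2$ atoms suffice when $n=2$. We show that, for some $k$ and every $n\ge19$, no bound depending only on $n$ and $k$ exists. With arbitrary compact supports and continuous moment functions, the bound fails for every $n\ge3$ under a single constraint. On the positive side, we characterize when a bound exists for risk measures on bounded losses that are upper semicontinuous and quasi-concave in the distribution.

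## 1 Introduction

Lu and Zeng [1] solve two-stage DRO by searching directly for a worst-case distribution. They first replace the worst-case expected value by a finite mathematical program (FMP) in the locations and probabilities of $m+1$ scenarios. They observe that this step also works for some non-convex ambiguity sets, and they propose extending it to other risk measures.

Both directions lead to the same question: when is the number of scenarios in a worst case bounded in terms of the number of constraints?

We first answer it for upper semicontinuous risk measures that are quasi-concave in the distribution. In this class, problems with one constraint decide the matter (Theorem 1).

We then turn to a classical non-convex ambiguity set, in which the uncertain parameters are i.i.d. with given moments and the risk is that their sum reaches a threshold. For general moment functions, a bound exists exactly when there are at most two summands (Theorem 2). Our main result is that it also fails for ordinary power moments on an interval, once there are at least 19 summands and sufficiently many moments (Theorem 3).

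Section 2 reviews the literature. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 concludes.

**Notation.** $\mathcal M(\Xi)$ is the set of probability laws on $\Xi$, with the weak topology. An $N$-atom law is supported on at most $N$ points. We write $Q_\#P$ for the law of $Q$ under $P$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

## 2 Related Research in the Literature

Consider the risk-averse two-stage problem

$$\min_{x\in\mathcal X}\ f_1(x)+\max_{P\in\mathcal P}\rho\big(Q(x,\cdot)_\#P\big),\qquad \mathcal P=\{P\in\mathcal M(\Xi):E_P\psi_i\le\gamma_i,\ i=1,\dots,m\}.\tag{1}$$

When $\rho$ is the expectation, the finite reduction follows from the Richter–Rogosinski theorem [3]: the expectations of any $s$ integrable functions can be reproduced by an $(s+1)$-atom law. Related extreme-point results are due to Dubins [4] and Winkler [5]. Primal algorithms are developed in [1, 2].

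The reduction extends to quasi-convex functionals [6]. However, many standard risk measures are concave in the distribution, and their worst cases can be continuous [7]. Recent work describes worst-case laws for distorted utilities [8] and through variational conditions [9].

For independent variables that need not be identically distributed, Hoeffding [10] reduced each marginal to $k+1$ atoms. With identical marginals this can fail badly, as it does for the expected maximum under mean and variance constraints [11].

For tail probabilities of sums, Hoeffding and Shrikhande [12] nevertheless obtained a reduction to $2k+2$ atoms when $n=2$. Later work on more summands studies a mean constraint and conjectures extremal laws with very few atoms [13, 14]. We know of no earlier extension of the general reduction to $n\ge3$, and of no counterexample.

Laws spread over many scales appear in work of Bellec and Fritz [15] on linear inequalities with coefficients of both signs. The self-similar structure in Section 4 is also reminiscent of Fuller's chattering controls [16].

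## 3 Computing the Worst-Case Risk from the Primal Perspective

We fix $x$ and omit it. An *instance* consists of a compact metric space $\Xi$, continuous functions $Q:\Xi\to[0,1]$ and $\psi_i:\Xi\to\mathbb R$, and bounds $\gamma_i$ with $\mathcal P\ne\emptyset$. Let $N_\rho(m)\le\infty$ be the least $N$ such that every instance with $m$ constraints has an $N$-atom worst case.

### 3.1 Quasi-Concave Risk Measures

Assume that every set $\mathcal C_t=\{\nu\in\mathcal M([0,1]):\rho(\nu)\ge t\}$ is closed and convex. This covers conditional value-at-risk, spectral risk measures and the variance. Let $\chi(\rho)$ be the supremum of the support sizes of the extreme points of these sets.

**Theorem 1.** *Under this assumption, $N_\rho(1)=\chi(\rho)$ and*
$$\chi(\rho)\le N_\rho(m)\le m\,\chi(\rho)\qquad(m\ge1).$$

*Proof.* Suppose $N_\rho(1)=N<\infty$, and fix a non-empty $\mathcal C_t$. For a continuous $\psi$, take $\Xi=[0,1]$, $Q(\xi)=\xi$ and $\gamma=\min_{\nu\in\mathcal C_t}E_\nu\psi$. An $N$-atom worst case lies in $\mathcal C_t$ and attains this minimum. By separation, $\mathcal C_t$ is the closed convex hull of its $N$-atom members. These form a closed set, which contains all extreme points by Milman's converse to the Krein–Milman theorem. Thus $\chi(\rho)\le N_\rho(1)\le N_\rho(m)$.

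Now let $\chi(\rho)<\infty$. For an instance with optimal value $t$, put $\mathcal K=\{P\in\mathcal M(\Xi):Q_\#P\in\mathcal C_t\}$, and let $P$ be an extreme point of $\mathcal K$. Any decomposition $Q_\#P=(\nu_1+\nu_2)/2$ in $\mathcal C_t$ lifts to $\mathcal K$ through the densities $(d\nu_j/dQ_\#P)\circ Q$. Hence $Q_\#P$ is extreme. The conditional law of $P$ over each of its atoms is a point mass, since it could otherwise be split. So $P$ has at most $\chi(\rho)$ atoms.

The image of $\mathcal K$ under $P\mapsto E_P\psi$ is a compact convex subset of $\mathbb R^m$ containing a point that is at most $\gamma$. Decrease the first coordinate of this point as far as possible. The result lies in a face of dimension at most $m-1$, so it is a convex combination of at most $m$ extreme points. Each of these is the image of an extreme point of $\mathcal K$. The corresponding mixture is a worst case with at most $m\chi(\rho)$ atoms. ∎

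**Remark 1.** When $\chi(\rho)<\infty$, the inner problem of (1) is therefore an FMP with $m\chi(\rho)$ scenarios. The same holds for the mixed 0–1 ambiguity sets of [1], by fixing the binary variables.

### 3.2 Tail Probabilities under General Moment Constraints

For a law $P$ on the real line, let
$$F_{n,t}(P)=P^{\otimes n}\{\xi_1+\dots+\xi_n\ge t\}.$$
This is a nonlinear risk functional of $P$. Maximizing it is also a worst-case expected value problem over the non-convex set $\{P^{\otimes n}:P\in\mathcal P\}$.

The bound of [12] for $n=2$ holds for arbitrary moment functions. If the part of $P$ below $t/2$ is fixed, then $F_{2,t}$ is affine in the remaining part, which can be reduced to $m+1$ atoms. Exchanging the two parts gives $2m+2$ atoms.

**Theorem 2.** *For every $n\ge3$ and every $N$, there are a finite set $S\subset\mathbb R$, a function $\psi$ on $S$ and a number $\gamma$ such that every maximizer of $F_{n,0}$ over $\{P\in\mathcal M(S):E_P\psi\le\gamma\}$ has more than $N$ atoms.*

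*Proof.* Put $\lambda=1/(8n^2)$, $a_j=(2n-3)\lambda^j$ and $b_j=2\lambda^j$. Build $S$ in the order $a_1,-b_1,a_2,-b_2,\dots$. Call $x=a_j$ the parent of both $y=-b_j$ and $y=a_{j+1}$.

*Claim.* When $y$ is added, every sum $s$ of $n-1$ earlier points satisfies $s+y\ge0\iff s+x\ge0$.

*Proof of Claim.* Suppose the smallest index occurring in $s$ is $i<j$. The terms of index $i$ sum to a non-zero integer multiple of $\lambda^i$, and the other terms total at most $\lambda^i/4$ in absolute value. Neither $x$ nor $y$ then changes the sign.

Otherwise all terms have index $j$. For $y=-b_j$, we have $s=(n-1)a_j>b_j$. For $y=a_{j+1}$, either $s\ge\lambda^j$ or $s=-(n-1)b_j<-a_j$. □

We construct $\psi$ inductively so that every maximizer of $L(P)=F_{n,0}(P)-E_P\psi$ has full support. When $y$ is added, set $\psi(y)=\psi(x)-\eta$. If $\bar P$ is obtained by moving the mass $p_y$ to $x$, then
$$L(P)=L(\bar P)-R(P)+\eta p_y,\qquad 0\le R(P)\le n^2p_y^2,$$
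where $R(P)=F_{n,0}(\bar P)-F_{n,0}(P)$ and the upper bound follows from the claim. Also, $R(P)\ge p_y^n$ if $y=-b_j$, and $R(P)\ge p_y^{n-1}p_{-b_j}$ if $y=a_{j+1}$.

As $\eta\downarrow0$, every limit point $P$ of maximizers has $R(P)=0$, and $\bar P$ maximizes the previous problem. Thus $p_y=0$ and all earlier points have positive mass. For small $\eta>0$, every maximizer therefore charges all earlier points. It also charges $y$, because otherwise moving mass $\varepsilon$ from $x$ to $y$ would gain at least $\eta\varepsilon-n^2\varepsilon^2$.

Finally, let $\gamma$ be the value of $E_P\psi$ at a maximizer of $L$. Every solution of the constrained problem then maximizes $L$. ∎

## 4 From General Moments to Power Moments

Theorem 2 chooses the support and uses a new parameter for each atom. With a fixed number of power moments on an interval, neither freedom is available.

**Theorem 3.** *There is an integer $k$ such that, for every $n\ge19$, some $t\in(0,n)$ has the following property. For every $N$ there is a feasible vector $\gamma\in\mathbb R^k$ for which*
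$$\max\Big\{F_{n,t}(P):P\in\mathcal M([0,1]),\ \int\xi^j\,dP=\gamma_j,\ j=1,\dots,k\Big\}$$
*is neither attained nor approached by feasible $N$-atom laws.*

The construction rests on three ideas:

- (i) One law concentrated near many separated points can simulate several independent laws, each with its own polynomial cost.
- (ii) Threshold constraints can lock the atoms of these laws into a rigid arrangement.
- (iii) The arrangement can leave a small gap, which is best filled by a scaled copy of the whole arrangement.

### 4.1 An Auxiliary Problem

We fix an odd integer $d\ge35$, then a weight $w$, then an integer $K$, each sufficiently large. The letter $C$ denotes constants independent of all three. The symbols $O(\cdot)$, $o(1)$ and $c>0$ refer to $K\to\infty$ with $d,w$ fixed, and are uniform over all indices.

Let $\theta>1$ satisfy $\theta^3=\theta+1$. Then $\theta^{10}>16$, $\theta^{12}=5+9\theta+7\theta^2$ and $\theta^{-10}=4+\theta-3\theta^2$. Consequently,
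$$\theta^{12}=5+5\theta+3\theta^2+4\theta^4,\tag{2}$$
$$\theta^{-10}+\theta^{12}=3+3\theta+3\theta^2+6\theta^3+\theta^4.\tag{3}$$
Counting multiplicities, the right-hand sides are sums of 17 and 16 powers of $\theta$.

Put $g=\theta^{1/K}$, and choose the integer $p<10K$ with $g^p<16\le g^{p+1}$. Define
$$\tau=16g^{-p}-1,\qquad\mu=\tau^{d/17},\qquad b_r=g^r,\qquad a_r=g^{r-p}\quad(0\le r<44K).$$
Then $0<\tau=O(1/K)$, $K\mu=o(1)$ and $16a_r=(1+\tau)b_r$.

For each $r$ we introduce two *classes*. Class $A_r$ has range $[0,\infty)$ and nominal point $a_r$. Class $B_r$ has range $[-b_r,\infty)$ and nominal point $-b_r$. We write $v_i$ for the nominal point of class $i$, so that $1/C\le|v_i|\le C$.

A *pattern* is a multiset of 18 classes. It *succeeds* if independent draws from its members have a nonnegative sum. There are three patterns for each $r$.

- $\pi_r^B$ has 16 copies of $A_r$ and two of $B_r$. Its weight is $1/2$.
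- $\pi_r^A$ has 17 copies of $A_r$ and one of $B_r$. Its weight is $w$.
- The *wall* of $A_r$ has nominal sum zero and takes one of two forms.
  - If $a_r\ge\theta^{12}$, it consists of $A_r$ and the 17 $B$-classes obtained by multiplying (2) by $a_r\theta^{-12}$. Its weight is $\omega_r=0.8^d$.
  - Otherwise, it consists of $A_r$, the *helper* $A_{r+22K}$, and the 16 $B$-classes obtained by multiplying (3) by $a_r\theta^{10}$. Its weight is $\omega_r=0.6^d$.

All these indices are in range, and a helper's own wall has the first form. Each class occurs in at most $C$ patterns.

For finite measures $\nu=(\nu_i)$ on the respective ranges, define
$$J(\nu)=\sum_\pi w_\pi\Big(\bigotimes_{i\in\pi}\nu_i\Big)\{x_1+\dots+x_{18}\ge0\}-\sum_i\alpha_i\int(x/|v_i|)^d\,d\nu_i,$$
where $w_\pi$ is the weight of $\pi$. The coefficients $\alpha_i>0$ are chosen below.

**Separation of scales.** There is an absolute constant $\sigma>0$ such that every non-empty nominal subsum of a pattern exceeds $18\sigma$ in absolute value, with two exceptions. A whole wall sums to zero, and 16 copies of $A_r$ with one $B_r$ sum to $\tau b_r$. This is immediate except for walls with a helper. There it holds because every $B$-point has magnitude at least $\theta^{10}a_r$ and complementary subsums are opposite.

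Call $[0,\sigma]$ the *inner range* of $A_r$, and $[-\tau b_r,\sigma]$ that of $B_r$. Suppose that $\nu_i$ has total mass $z_i$ and consists of an atom at $v_i$ and a measure $\nu_i'$ of mass $z_i'$ on the inner range. A tuple containing a nominal draw then succeeds exactly when its nominal subsum is nonnegative. Since $\mu\tau^d=\mu^{18}$,
$$J(\nu)=\Phi(z,z')+\mu^{18}J(\tilde\nu).\tag{4}$$
Here $\tilde\nu$ is $\nu'$ with positions divided by $\tau$ and masses divided by $\mu$. The polynomial $\Phi$ collects the costs of the nominal atoms and all tuples containing a nominal draw.

**Choice of the costs.** Set $z=\mathbf 1$ and expand the pattern terms of $\Phi$ at $z'=0$.

- $\pi_r^B$ contributes $z'_{B_r}-\frac12(z'_{B_r})^2$ when $z'_{A_r}=0$, and has no first-order term in $z'_{A_r}$.
- $\pi_r^A$ contributes $w-136w(z'_{A_r})^2$, up to third-order terms.
- A wall is constant when its $A$-coordinates vanish. It has the first-order term $-\omega_rz_i'$ for each of its $A$-classes $i$.

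Every remaining second-order term contains an $A$-coordinate and has a coefficient of magnitude at most $C$. So for large $w$, the Hessian of $\Phi$ in $z'$ at $(\mathbf 1,0)$ is at most $-cI$.

We choose $\alpha$ so that
$$\nabla_{z'}\Phi(\mathbf 1,\mu\mathbf 1)=-\mu^{17}\Lambda,\qquad\text{where }\Lambda=\nabla_z\Phi(\mathbf 1,\mu\mathbf 1).\tag{5}$$
This is one linear equation for each $\alpha_i$. It gives $\alpha_i=\alpha_i^0+O(\mu)$, where $\alpha_i^0=1$ for a $B$-class, and $\alpha_i^0$ is the total weight of the walls containing $i$ for an $A$-class.

Each variable occurs in a bounded number of terms. Taylor's theorem therefore gives, for $\|z-\mathbf 1\|_\infty\le\mu$ and $\|z'\|_\infty=o(1)$,
$$\begin{aligned}\Phi(z,z')\le{}&\Phi(\mathbf 1,\mu\mathbf 1)+\Lambda\cdot(z-\mathbf 1)-\mu^{17}\Lambda\cdot(z'-\mu\mathbf 1)\\&+O(\|z-\mathbf 1\|^2)-c\|z'-\mu\mathbf 1\|^2.\end{aligned}\tag{6}$$

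### 4.2 Structure of a Finitely Supported Maximizer

**Lemma 4.** *Let $\|z-\mathbf 1\|_\infty\le\mu$, and truncate all ranges above at some $U\in[\theta^{44},\infty]$. Suppose that a finitely supported $\nu$ maximizes $J$ among measures with masses $z$ on these ranges. Then each $\nu_i$ consists of an atom at $v_i$ and mass $o(1)$ on its inner range.*

*Proof.* Normalize the measures to be probability laws. This multiplies each coefficient of $J$ by $1+O(\mu)$. For a draw $X$ of class $i$, put
$$T=\big((X/v_i)_+\big)^d,\qquad e=(1-T)_+,\qquad D=\begin{cases}\min\{T,|1-T|\}&\text{for an }A\text{-class},\\ (1-T)\,1[T\ge\frac12]&\text{for a }B\text{-class}.\end{cases}$$
Call the draw *low* if $T<1/2$. Write $\ell_i=Ee$ and $\delta_i=ED$, and let $f_r$ be the probability that $\pi_r^A$ fails.

*Claim 1.* $\sum_i(\delta_i+\ell_i^2)=o(1)$.

*Proof of Claim 1.* In the wall of $A_r$, unprimed letters refer to the draw of $A_r$ and primed letters to the helper. If there is no helper, set $T'=1$ and $D'=0$. Let $G_r=1[\text{the wall succeeds}]-T+1-T'$. Comparing $\nu$ with the point masses at the nominal points gives
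$$0\le\sum_r\Big(\tfrac12\Pr(\pi_r^B\text{ succeeds})-\ell_{B_r}-wf_r+\omega_rEG_r\Big)+O(\mu)\sum_i(1+\delta_i).\tag{7}$$
We estimate the three kinds of patterns in turn.

*(a) The pattern $\pi_r^B$.* Index its two $B$-draws by 1 and 2. We show that
$$1[\text{success}]\le1-T_1T_2+\tfrac12e_1e_2-\tfrac18D_11[T_2\ge\tfrac12]+C\,1.8^{-d}\sum_{A\text{-draws}}D+O(\mu).$$
On failure this follows from $D_1\le1-T_1T_2$. On success, let $y\ge y'$ be the two values of $-X/b_r$. The two subtracted terms total at most $2(y'_+)^d$, so we may assume $y'>0$.

- If $1-y\ge y'/9$, then $y'\le0.9$ and $2(y')^d\le18\cdot0.9^{d-1}(1-y)\le e_1e_2/2$.
- If $y'\le100\tau$, then $(y')^d=O(\mu)$.
- Otherwise $y+y'>1+8y'/9>(1+\tau)(1+0.8y')$. Some $A$-draw is then at least $(1+0.8y')a_r$, and it has $D\ge(y')^d(1.8^d-1)$.

Take expectations. For a $B$-class, $\Pr(\text{low})\le2\ell$ and $\delta\le\ell$, so
$$\tfrac12\Pr(\pi_r^B\text{ succeeds})-\ell_{B_r}\le-\tfrac18\ell_{B_r}^2-\tfrac1{16}\delta_{B_r}+C\,1.8^{-d}\delta_{A_r}+O(\mu).\tag{8}$$

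*(b) The wall.* We show that
$$G_r\le-\tfrac12D+C\sum_{B\text{-draws }u}D_u+C\,0.9^{-d}D'+C\sum_{u<u'}e_ue_{u'},\tag{9}$$
where the last sum runs over pairs of draws. We use $D\le T$ and $1-T\le-D+2e$.

If the wall succeeds and no $B$-draw is low, then
$$e\le C\Big(\sum_{B\text{-draws }u}D_u+D'\Big).\tag{10}$$
Indeed, the shortfall of the $A_r$-draw is at most the total upward displacement of the others. Moreover, $e$ is at most $Cd$ times that shortfall, while each upward displacement is at most $C/d$ times the corresponding $D$.

If two draws are low, (9) follows from $G_r\le2-D$. Assume that at most one is low.

- *The helper is absent or not low.* Then $1-T'\le D'$. On failure, $G_r\le-D+D'$. On success, $G_r\le-D+2e+D'$, and either (10) applies or $e\le2ee_u$ for the low draw $u$.
- *The helper is low.* On failure, $G_r\le1-T\le-D+4ee'$. On success, $G_r\le2-T$. If $T'\ge0.9^d$, this is at most $-D+2\cdot0.9^{-d}D'$. Otherwise the helper is more than $0.1\theta^{22}a_r$ below its nominal point, while the $B$-draws are within $C/d$ of theirs. Success then forces $T\ge4$, so $G_r\le-D/2$.

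This proves (9). With $j$ running over the other classes of the wall, independence gives
$$EG_r\le-\tfrac12\delta_{A_r}+C\ell_{A_r}\sum_j\ell_j+C\,0.9^{-d}\sum_j(\delta_j+\ell_j^2).\tag{11}$$

*(c) The pattern $\pi_r^A$.* We show that
$$\ell_{A_r}^2\le C\,0.9^{-d}\delta_{A_r}+C\ell_{B_r}^2+O(f_r).\tag{12}$$
Write $\ell=\ell_{A_r}$ and $\delta=\delta_{A_r}$. We may assume $\ell_{B_r}<1/4$ and $\delta<1/2$. Then a $B_r$-draw is not low with probability at least $1/2$, and an $A_r$-draw has $T\le2$ with probability at least $1/2$.

Let $h_1$ and $h_2$ be the probabilities that an $A_r$-draw is below $0.9a_r$ and $a_r/4$, respectively. Since $17\cdot0.9<16$ and $15+\frac12<16$, for large $d$ and $K$ we have
$$f_r\ge h_1^{17}/2,\qquad f_r\ge2^{-16}h_2^2.$$
Also, $\ell\le h_1+0.9^{-d}\delta$ and $\ell\le h_2+4^d\delta$. If $\ell\le4^{-d}$, the second inequality gives $\ell^2\le h_2^2+2\delta$. If $\ell>4^{-d}$, then either $\ell\le2\cdot0.9^{-d}\delta$, or $h_1\ge4^{-d}/2$ and hence $f_r\ge c$. Each case gives (12).

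*(d) Summation.* By the weighted arithmetic–geometric mean inequality and (12), the middle term of (11) is at most
$$\tfrac14\delta_{A_r}+C\ell_{B_r}^2+C\,0.9^{-d}\sum_j\ell_j^2+O(f_r).$$
Apply (12) to the helpers as well, and substitute into (7). The positive and negative coefficients compare as follows.

| Quantity | Positive coefficient at most | Negative coefficient at least |
|---|---|---|
| $\delta_{B_r}$, $\ell_{B_r}^2$ | $C(0.8/0.9)^d$ | $1/16$ |
| $\delta_{A_r}$ with $\omega_r=0.8^d$ | $C(0.6/0.81)^d+C\,1.8^{-d}$ | $0.8^d/4$ |
| $\delta_{A_r}$ with $\omega_r=0.6^d$ | $C\,1.8^{-d}$ | $0.6^d/4$ |

For large $d$, the negative coefficients dominate. The coefficients of the terms $O(f_r)$ depend only on $d$, so a large $w$ dominates them. Using (12) once more, we obtain $\sum_i(\delta_i+\ell_i^2)=O(K\mu)=o(1)$. □

Since $E|T-1|\le\ell_i+\delta_i$, every law concentrates at its nominal point.

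*Claim 2.* Every atom of $\nu_i$ is within $o(1)$ of $v_i$ or of $0$.

*Proof of Claim 2.* Each atom maximizes the derivative of $J$ with respect to mass placed at a point $x$. Put $s=x/|v_i|$. By Claim 1, away from the jumps this derivative converges, up to an additive constant, to
$$\begin{aligned}&\alpha_i^0\big(1[s>1]-s^d\big)+8\cdot1[s>17]&&\text{for an }A\text{-class and }s>0,\\&1[s>0]-s^d&&\text{for a }B\text{-class and }s>-1.\end{aligned}$$
Since $\alpha_i^0(17^d-1)>8$, the first function approaches its supremum only at $s=0$ and $s=1$. The second does so only at $s=-1$ and $s=0$. The success terms are bounded and monotone in $x$, so these limits also control the derivative near the jumps and for large $x$. □

Call the two kinds of atoms *outer* and *inner*. The inner mass is $o(1)$.

*Claim 3.* Every outer atom equals $v_i$.

*Proof of Claim 3.* Let $s_i^\pm=E[(X-v_i)_\pm;\ X\text{ outer}]$, so that $s_i^-=0$ for $B$-classes. Let $q_r$ be the probability that the wall of $A_r$ fails with all draws outer. Since a wall has nominal sum zero,
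$$s_{A_r}^-\le C\sum_js_j^++o(1)\,q_r,\tag{13}$$
where $j$ again runs over its other classes.

Sample 16 outer draws of $A_r$ and one of $B_r$, and let $Y_r$ be the sum of their upward displacements. Then $Y_r=o(1)$ and $EY_r\le C(s_{A_r}^++s_{B_r}^+)$. Modify $\nu$ by moving all outer atoms to their nominal points and translating the inner part of each $B_r$ upward by $Y_r$.

By the separation of scales, only four kinds of tuples can change.

- Walls with all draws outer now succeed.
- Tuples of $\pi_r^A$ whose only inner draw is from $A_r$ now succeed.
- Tuples of $\pi_r^B$ whose only inner draw is from $B_r$ lose no probability on average over $Y_r$, by the definition of $Y_r$.
- Tuples with all draws inner can only improve.

The translation costs $o(1)EY_r$ in expectation. The expected gain in $J$ is therefore at least
$$\frac dC\sum_i\alpha_i^0s_i^++\frac12\sum_r\omega_rq_r-Cd\sum_r\omega_rs_{A_r}^--o(1)\sum_is_i^+.$$
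Every other class $j$ in the wall of $A_r$ satisfies $\omega_r\le0.8^d\alpha_j^0$. By (13), for large $d$ and $K$ the gain is positive unless all $s_i^+$ and $q_r$ vanish. They must therefore vanish, and (13) gives $s_i^-=0$. □

Finally, suppose that $B_r$ has an inner atom below $-\tau b_r$. Moving mass from it to $0$ gains $1-o(1)$ per unit in $\pi_r^B$, harms no pattern, and costs $o(1)$ per unit. This contradicts optimality. ∎

### 4.3 No Finite Solution Is Optimal

**Proposition 5.** *Over probability laws on the untruncated ranges, $J$ has a compactly supported maximizer but no finitely supported maximizer.*

*Proof.* Truncating all draws at $18\max_rb_r$ changes no success event and does not increase the cost. A maximizer thus exists by compactness and upper semicontinuity.

Consider the laws that put mass $(1-\mu)\mu^j$ at $\tau^jv_i$ for every $j\ge0$. By (4), their value $V$ satisfies $V=\Phi(\mathbf 1,\mu\mathbf 1)+\mu^{18}V$. In particular, $V=O(K)$.

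Suppose that $\nu^0$ is a finitely supported maximizer. Write $\mathbf 1+\Delta_j$ for the masses of $\nu^j$. As long as $\|\Delta_j\|_\infty\le\mu$, apply Lemma 4 and let $\nu^{j+1}$ be the rescaled inner part. By (4), it is again a maximizer for its own masses, with ranges truncated at $\sigma/\tau$.

Each step removes an atom. Hence there is a first index $s\ge1$ with $\|\Delta_s\|_\infty>\mu$. Lemma 4 also gives $\mu\|\Delta_s\|_\infty=o(1)$.

Apply (6) at each step $j<s$, multiply by $\mu^{18j}$, and add. The linear terms telescope, and $\Delta_0=0$. For $0<j<s$, the coefficient of $\|\Delta_j\|^2$ is $\mu^{18j}(O(1)-c\mu^{-16})<0$. Thus
$$\mu^{-18s}\big(J(\nu^0)-V\big)\le J(\nu^s)-V-\Lambda\cdot\Delta_s-c\mu^{-16}\|\Delta_s\|^2.$$
Counting every tuple as a success gives
$$J(\nu^s)\le O(1)\sum_i\big(1+|\Delta_{s,i}|^{18}\big)\le O(K)+o(\mu^{-16})\|\Delta_s\|^2.$$
Moreover, $|\Lambda\cdot\Delta_s|\le O(K)+\|\Delta_s\|^2$. It follows that
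$$\mu^{-18s}\big(J(\nu^0)-V\big)\le O(K)-\tfrac c2\mu^{-14}<0,$$
which contradicts the optimality of $\nu^0$. ∎

### 4.4 Embedding into One Distribution

*Proof of Theorem 3.* Fix the auxiliary problem and a compactly supported maximizer $\nu^*$. Number its classes $1,\dots,M$, and let $l_i$ be the lower end of the range of class $i$. Add a class $0$ whose law is the point mass at zero.

For $L>0$, form a list of distinct multisets $\pi$ of $n-1$ classes, each with a weight $w_\pi$ and a threshold $t_\pi$. The list contains:

- every pattern, padded with class $0$, with its original weight and threshold $0$;
- every single class $i\ge1$, padded with class $0$, with weight $L$ and threshold $l_i$.

Let $S_L(\nu)$ be the weighted sum of the probabilities that these thresholds are reached.

Put $t=10n^{M+1}$, and define the *base points*
$$u_i=n^i\quad(0\le i\le M),\qquad u_\pi=t-\sum_{i\in\pi}u_i.$$
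By uniqueness of base-$n$ expansions, $n$ base points sum to $t$ exactly when they consist of one $u_\pi$ and the points $u_i$, $i\in\pi$. Let $k$ be $d+3$ times the number of base points. It does not depend on $n$ or $L$.

For small $h>0$, define a law $P_h$ on $[0,2t]$. It gives mass $q$ to each law of $u_i+hX_i$, where $X_i\sim\nu_i^*$. It gives mass $qw_\pi/m_\pi$ to each point $u_\pi-ht_\pi$, where $m_\pi$ is the number of orderings of $\pi$. The constant $q$ normalizes the total mass. Then
$$F_{n,t}(P_h)=F_0+nq^nS_L(\nu^*),\tag{14}$$
where $F_0$ is the probability that the base points sum to more than $t$.

Suppose that, for some $N$, every feasible vector of $k$ moments admits an $N$-atom maximizer. Let $P_h'$ be one for the moments of $P_h$. Assign each atom $x$ to its nearest base point $u$, and rescale it to $(x-u)/h$.

The nonnegative polynomial $\Pi(x)=\prod_u(x-u)^{d+3}$ has degree $k$. Its integral under both laws is therefore $O(h^{d+3})$. So the rescaled measures have bounded moments of order $d+3$.

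For each $u$ and $0\le j\le d+2$, Hermite interpolation gives a polynomial of degree less than $k$ that agrees with $(x-u)^j$ through order $d+2$ at $u$ and vanishes through that order at the other base points. On $[0,2t]$, it differs from $(x-u)^j1[x\text{ is assigned to }u]$ by at most a constant times $\Pi$. Hence the rescaled moments of orders $0,\dots,d+2$ converge, as $h\downarrow0$, to those of the corresponding parts of $P_h$.

Pass to weak limits along a subsequence. The limits at $u_0$ and at each $u_\pi$ have zero variance, so they are the original point masses. The others, after normalization, are $N$-atom laws $\nu_i^L$ on $\mathbb R$ with the same first $d+2$ moments as $\nu_i^*$. Tuples whose base points do not sum to $t$ contribute $F_0$ in the limit. The remaining events are closed, so (14) and the portmanteau theorem give
$$S_L(\nu^L)\ge S_L(\nu^*).$$

The laws $\nu^*$ meet every threshold $l_i$ surely. Thus $\nu_i^L((-\infty,l_i))\to0$ as $L\to\infty$, and the pattern part of $J$ is at least as large at $\nu^L$ as at $\nu^*$.

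The fixed even moments of order $d+1$ allow a further weak limit that preserves the moments of order $d$. This limit consists of $N$-atom laws on the correct ranges and has value at least $J(\nu^*)$. This contradicts Proposition 5.

So for every $N$, some moment vector has no $N$-atom maximizer. Feasible $N$-atom laws form a compact set and $F_{n,t}$ is upper semicontinuous, so they cannot approach the maximum either. Rescaling $[0,2t]$ to $[0,1]$ completes the proof. ∎

**Remark 2.** The loss $1[\xi_1+\dots+\xi_n\ge t]$ is upper semicontinuous, the support is compact, and the moment functions are continuous. These are the regularity conditions used for the FMP in [1]. A bound on the number of scenarios holds if the coordinates may be arbitrarily dependent, and also if they are merely independent [10]. Theorem 3 shows that requiring a common law in addition to independence can remove every such bound.

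## 5 Conclusions

For upper semicontinuous quasi-concave risk measures on bounded losses, a finite scenario reduction exists exactly when it exists for one constraint. Its size then grows at most linearly with the number of constraints. For tail probabilities of i.i.d. sums, the Hoeffding–Shrikhande reduction fails from three summands on under general moments, and from 19 summands on under sufficiently many power moments.

Our negative results concern exact values and do not rule out good approximations with few scenarios. The number $k$ in Theorem 3 is very large, and we have not tried to reduce it. The power-moment cases $3\le n\le18$ are not settled here, nor is the case in which only the mean and variance are given.
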